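# Multiuser Shannon Cipher Systems Under Maximal Leakage: The Cut-Set Bound Is Tight for All Sources Exactly When the Decoders Are Layered

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Shannon cipher system with any number of messages, keys and decoders. A stochastic encoder that knows all keys describes a discrete memoryless source. Each decoder holds a prescribed subset of the messages and keys and must meet a constraint on a bounded distortion measure. The maximal leakage to every subset is constrained. Keys have finite rates, and each message is either rate-limited or unconstrained. We prove that the cut-set bound on the normalized leakage region is tight for all sources, distortion constraints and rates if and only if the system is *layered*: any two decoders hold the same keys and rate-limited messages, or one of them holds everything that the other holds. For layered systems, we obtain single-letter regions under both the joint excess-distortion probability and the expected distortion criteria, together with finite blocklength bounds that match up to $O(\log n)$ bits. Special cases are successive refinement with any number of layers and arbitrary rates, and multiple descriptions with a common key and any number of descriptions of unconstrained rate. For every system that is not layered, we construct a source for which the bound fails, even against eavesdroppers without keys and under mutual information.

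## I. Introduction

In the Shannon cipher system (SCS) [1], a transmitter uses a secret key to describe a source over a public link. When the key is too short for perfect secrecy, one asks how much must leak. Yamamoto [2] and Schieler and Cuff [3] studied this question through the distortion of the eavesdropper. Issa, Wagner and Kamath [4] introduced maximal leakage. For a discrete memoryless source (DMS) $P$, expected distortion $D$ and key rate $r$, they showed that the optimal normalized leakage is $\{R(P,D)-r\}^+$, where $R(P,D)$ is the rate-distortion function. The lower bound has a simple explanation: the eavesdropper can guess the key and run the decoder.

Wu, Bai and Zhou [5] extended this model to two-layer successive refinement [6], [7]. They gave inner and outer bounds for two particular eavesdroppers, which coincide under conditions on the key rates. They also asked what happens in other multiterminal systems, naming the Gray–Wyner network [8] and multiple descriptions [9], [10].

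The guessing argument gives a cut-set bound in every such system, so the natural question is when this bound is the answer. Achieving it is difficult because one key must work against several eavesdroppers at once. If two descriptions are padded with the same key, their difference leaks. If the key is split between them, each is only partly protected. Moreover, no single-letter formula is known for the rate region of multiple descriptions, even without secrecy.

Several related models have been studied. Benammar and Zaidi [11] solved classes of Gray–Wyner problems with an equivocation constraint on the common link. Balasubramanian et al. [12] studied symmetrical multilevel diversity coding with perfect secrecy. Sun [13] studied the secure groupcast of one message with overlapping keys, and showed that a conditional entropy bound is tight in several cases but not in general. Keshvari and Chou [14] studied the storage of a file with shared keys and leakage constraints at several collusion levels. In secret sharing, every monotone access structure can be realized [15], as can every monotone profile of uncertainty about a secret [16]. We are not aware of an earlier characterization for lossy reconstruction with general sets of decoders, keys and eavesdroppers.

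### A. Main Contributions

We consider finite alphabets and a single stochastic encoder that knows all keys. In this model, we determine exactly which systems meet the cut-set bound for all sources. The condition is that decoders with different limited resources must be successive refinements of one another.

For systems that satisfy the condition, one code meets the bound for all eavesdroppers simultaneously, including those that hold some keys. In particular, the leakage region of multiple descriptions with a common key is single-letter when the description rates are unconstrained, and explicit finite rates suffice. For all other systems, one of two explicit sources violates the bound.

The code applies nested random permutations to the reconstruction sequences, each preserving the layers below it. Permutation ciphers go back to [1]. Kang and Liu [17] analyzed them by a second moment argument for one decoder, and Yu, Li and Li [18] used them for source broadcast. We also use additive secret sharing as in [15], and a likelihood-based encoder in the spirit of soft covering [19]. The new steps are the nested cipher, its simultaneous analysis for all eavesdroppers, and the matching impossibility result. Our first counterexample rests on the common information obstruction of Gács and Körner [20]. The second conditions on a part of the source, in the spirit of Ozarow's converse [21].

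### B. Organization of the Rest of the Paper

Section II gives the model and Section III states the results. Sections IV and V prove the finite blocklength bounds. Section VI proves the classification, and Section VII concludes.

## II. Problem Formulation and Definitions

### Notation

Logarithms are base 2, $[m]=\{1,\dots,m\}$ and $\{x\}^+=\max\{x,0\}$. A set used as a subscript denotes the corresponding tuple. The type of $x^n$ is $Q_{x^n}$, and $\mathcal T_Q^n$ is the type class of $Q$. We use the standard estimates for the number, sizes and probabilities of type classes [22, Ch. 2].

### A. Problem Formulation

**Definition 1.** An *access structure* consists of three disjoint finite sets of *items*, namely keys $\mathcal K$, rate-limited messages $\mathcal M$ and unconstrained messages $\mathcal U$, together with sets $A_1,\dots,A_m\subseteq\mathcal A:=\mathcal K\cup\mathcal M\cup\mathcal U$. Decoder $j$ holds the items in $A_j$, which include at least one message. Put $\mathcal B:=\mathcal K\cup\mathcal M$ and $B_j:=A_j\cap\mathcal B$. The structure is *layered* if, for all $j,j'\in[m]$,
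$$B_j=B_{j'}\quad\text{or}\quad A_j\subseteq A_{j'}\quad\text{or}\quad A_{j'}\subseteq A_j .$$

For $F\subseteq\mathcal A$, let $\mathcal D(F):=\{j:A_j\subseteq F\}$ be the set of decoders that can be run from $F$. Each $a\in\mathcal B$ has a rate $R_a\in[0,\infty)$. We write $R(S):=\sum_{a\in S}R_a$ and $N_a:=\lceil 2^{nR_a}\rceil$. The source $X^n$ is i.i.d. with a distribution $P$ of full support on a finite set $\mathcal X$.

**Definition 2.** A code of blocklength $n$ assigns to each item $a$ a random variable $V_a$ on a finite set $\mathcal V_a$, as follows.

- Each key $V_a$ is uniform on $\mathcal V_a=\mathbb Z_{N_a}$. The keys and the source are mutually independent.
- A stochastic encoder generates all messages from $(X^n,V_{\mathcal K})$.
- Decoder $j$ outputs $\hat X_j^n=\phi_j(V_{A_j})\in\hat{\mathcal X}_j^n$, where $\hat{\mathcal X}_j$ is finite.

### B. Definitions of Reliability and Secrecy Criteria

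Decoder $j$ has a level $D_j\ge0$ and a distortion measure $d_j:\mathcal X\times\hat{\mathcal X}_j\to[0,\infty)$ with $\min_{\hat x}d_j(x,\hat x)=0$ for every $x$. Distortion between sequences is averaged over coordinates. The joint excess-distortion probability (JEP) is
$$\mathrm P_{\rm e}^n:=\Pr\{d_j(X^n,\hat X_j^n)>D_j\text{ for some }j\}.$$

The maximal leakage to an observation $V$ is [4, Theorem 1]
$$\mathrm L(X^n\to V):=\log\sum_v\max_{x^n}P_{V|X^n}(v|x^n).$$
It obeys the data processing inequality and is at least $I(X^n;V)$ [4, Lemmas 1 and 2].

Every $E\subseteq\mathcal A$ is an eavesdropper, which observes $V_E$. A *leakage vector* is a nonnegative vector $L=(L_E)_{E\subseteq\mathcal A}$ with $L_{\mathcal K}=0$. This convention costs nothing, because the keys are independent of the source. Setting $L_E=\log|\mathcal X|$ leaves $E$ unconstrained.

**Definition 3.** Consider sequences of codes with
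$$\limsup_{n}\tfrac1n\log|\mathcal V_a|\le R_a\quad(a\in\mathcal M),\qquad \limsup_n\tfrac1n\mathrm L(X^n\to V_E)\le L_E\quad(E\subseteq\mathcal A).$$
For $\alpha>0$, the region $\mathcal L(\alpha|P)$ consists of the leakage vectors for which some such sequence has $\mathrm P_{\rm e}^n\le2^{-n\alpha}$ for all large $n$. The region $\mathcal L_{\exp}(P)$ is defined in the same way, with the requirement $\limsup_n\mathbf E[d_j(X^n,\hat X_j^n)]\le D_j$ for all $j$.

## III. Main Results

### A. The Classification

A distribution $T$ of $(X,\hat X_1,\dots,\hat X_m)$ is *feasible for $Q$* if $T_X=Q$ and $\mathbf E_T[d_j(X,\hat X_j)]\le D_j$ for all $j$. Given a leakage vector $L$, define
$$\Delta(T):=\max_{E\subseteq\mathcal A,\ S\subseteq\mathcal B\setminus E}\big\{I_T(X;\hat X_{\mathcal D(E\cup S)})-L_E-R(S)\big\},\qquad \Delta^*(Q):=\min_{T\text{ feasible for }Q}\Delta(T).$$
The choice $(E,S)=(\mathcal K,\emptyset)$ shows that $\Delta\ge0$. The *cut-set region* is $\mathcal L^{\rm cut}(Q):=\{L:\Delta^*(Q)=0\}$. Thus $L\in\mathcal L^{\rm cut}(Q)$ if and only if a single feasible $T$ satisfies
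$$I_T(X;\hat X_{\mathcal D(E\cup S)})\le L_E+R(S)\qquad\text{for all }E\subseteq\mathcal A,\ S\subseteq\mathcal B\setminus E. \tag{1}$$
Inequality (1) corresponds to an eavesdropper that holds $E$, guesses $S$, and runs every decoder it can. The case $E=\mathcal K$ gives the constraints on the message rates.

**Theorem 1.**

i) For every access structure and every $\alpha>0$,
$$\mathcal L(\alpha|P)\subseteq\bigcap_{Q:D(Q\|P)\le\alpha}\mathcal L^{\rm cut}(Q),\qquad \mathcal L_{\exp}(P)\subseteq\mathcal L^{\rm cut}(P). \tag{2}$$

ii) If the structure is layered, both inclusions are equalities for all sources, distortion measures, distortion levels and rates. It suffices that each unconstrained message $a$ has rate $\sum_{j:a\in A_j}\log|\hat{\mathcal X}_j|$.

iii) If the structure is not layered, there are a source, distortion measures, distortion levels and rates for which both inclusions are strict, for every $\alpha>0$. This remains true if only eavesdroppers without keys are constrained and leakage is measured by mutual information.

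Claim ii) and the JEP part of Claim i) follow from the next result.

**Theorem 2.** There is a constant $\kappa$, depending only on the access structure, the alphabets and the rates, such that the following holds for every $n\ge2$ and every leakage vector $L$.

i) Let $\lambda\ge0$. Suppose that a code has $\log|\mathcal V_a|\le nR_a+\lambda$ for all $a\in\mathcal M$ and $\mathrm L(X^n\to V_E)\le nL_E+\lambda$ for all $E$. Then, for every type $Q$,
$$\Pr\{\text{all distortion levels are met}\mid X^n\in\mathcal T_Q^n\}\le n^\kappa\, 2^{\kappa\lambda-n\Delta^*(Q)}.$$

ii) If the structure is layered and $\delta\ge0$, there is a code that meets all distortion levels with probability one for every $x^n$ with $\Delta^*(Q_{x^n})\le\delta$, and that satisfies
$$\begin{aligned}
\mathrm L(X^n\to V_E)&\le n(L_E+2\delta)+\kappa\log n &&(E\subseteq\mathcal A),\\
\log|\mathcal V_a|&\le n(R_a+\delta)+\kappa\log n&&(a\in\mathcal M),\\
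\log|\mathcal V_a|&\le n\Big(\sum_{j:a\in A_j}\log|\hat{\mathcal X}_j|+\delta\Big)+\kappa\log n&&(a\in\mathcal U).
\end{aligned}$$

**Remark 1.** For a layered structure, an excess of $O(\log n)$ bits in the budgets serves all types with $\Delta^*=0$ without error. A code with such an excess fails, with probability at least $1-1/n$, on every type for which $\Delta^*$ exceeds a suitable multiple of $(\log n)/n$.

**Remark 2.** The converse under expected distortion uses only mutual information. Hence, under that criterion, Theorem 1 holds for every leakage measure between mutual information and maximal leakage. This includes the maximal $\alpha$-leakages of [23].

### B. Multiple Descriptions and Successive Refinement

We state the corollaries under expected distortion. Under JEP, the same conditions must hold for every $Q$ with $D(Q\|P)\le\alpha$ in place of $P$, where $T$ may depend on $Q$.

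**Corollary 3.** Consider $\ell$ unconstrained descriptions and one key of rate $r$. For each nonempty $F\subseteq[\ell]$, a decoder holds the key and the descriptions in $F$, and an eavesdropper holds only those descriptions. Leakage rates $(L_F)$ are achievable if and only if some $T$ feasible for $P$ satisfies
$$L_F\ge\Big\{I_T\big(X;(\hat X_{F'})_{\emptyset\ne F'\subseteq F}\big)-r\Big\}^+\qquad\text{for all }F.$$

*Proof.* All sets $B_j$ are equal, so the structure is layered. For the eavesdropper $F$, the only nontrivial case of (1) takes $S$ to be the key. ∎

**Remark 3.** Let $P=\mathrm{Bern}(p)$ with $p\le1/2$, use Hamming distortion, and let $D_F\le p$ be nonincreasing in $F$. Order the reconstructions by distortion level and link them by the cascade of binary symmetric test channels of [6]. The region becomes $L_F\ge\{H_b(p)-H_b(D_F)-r\}^+$, where $H_b$ is the binary entropy. Thus every set of descriptions attains its own point-to-point optimum simultaneously.

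**Remark 4.** Private randomness is what separates Corollary 3 from the open rate problem. With a deterministic encoder and no key, the leakage of a description is the logarithm of the number of values it takes. The leakage region would then determine the rate region.

**Corollary 4.** Consider $\ell$ messages of rates $R_1,\dots,R_\ell$ and $\ell$ keys of rates $r_1,\dots,r_\ell$, where decoder $i$ holds the first $i$ of each. Let $L_{F,F'}$ be the leakage rate to the messages in $F$ and the keys in $F'$. A leakage vector is achievable if and only if some $T$ feasible for $P$ satisfies, for all $i\in[\ell]$ and $F,F'\subseteq[\ell]$,
$$I_T(X;\hat X_{[i]})\le L_{F,F'}+\sum_{l\in[i]\setminus F}R_l+\sum_{l\in[i]\setminus F'}r_l .$$

*Proof.* The sets $A_i$ are nested. The cheapest way to complete an eavesdropper $E$ to decoder $i$ is $S=A_i\setminus E$. ∎

**Remark 5.** The encoders of [5] are deterministic and separate, so ours are more general and (2) applies to their codes. The comparison shows that the inner bound of [5, Theorem 3] needs an extra hypothesis. For $d_1=d_2$, large message rates and small key rates, that bound contains the pair $(R(P,D_1)-r_1,\ R(P,D_2)-r_1-r_2)$. By (2), this pair requires one $T$ with $I(X;\hat X_1)=R(P,D_1)$ and $I(X;\hat X_1,\hat X_2)=R(P,D_2)$. This is successive refinability, which fails for some sources [6].

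**Remark 6.** The Gray–Wyner network with a common key, a rate-limited common message and unconstrained private messages is layered. It ceases to be layered if a private message is rate-limited or a decoder receives a private key.

## IV. Achievability Proof of Theorem 2

The encoder will choose reconstruction sequences of a prescribed joint type and rearrange their coordinates. The keys and the rate-limited messages together select the rearrangement. The rearranged sequences are secret-shared among the unconstrained messages, or fixed in advance for decoders that have none.

### A. Preliminaries on Types

**Lemma 5.** The function $\Delta^*$ is continuous. For every type $Q$ of length $n\ge2$, there is a joint type $T$ feasible for $Q$ with $\Delta(T)\le\Delta^*(Q)+O((\log n)/n)$.

*Proof.* Lower semicontinuity follows from compactness and the continuity of $\Delta$. Let $W_0$ be a deterministic channel with zero distortion for all decoders. Let $Q\times W$ attain $\Delta^*(Q)$, where $W(\cdot|x)=W_0(\cdot|x)$ if $Q(x)=0$. For $\epsilon\in(0,1)$, the distribution $Q'\times((1-\epsilon)W+\epsilon W_0)$ is feasible for all $Q'$ near $Q$. Indeed, a constraint with $D_j>0$ has slack, and if $D_j=0$ then $W$ has zero $d_j$-distortion at every $x$. Letting $Q'\to Q$ and then $\epsilon\to0$ proves upper semicontinuity.

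For the second claim, round each $nQ(x)W(\hat x|x)$ down, and move the removed mass to the output of $W_0$ at $x$. No distortion increases. The distribution moves by $O(1/n)$ in $\ell_1$ distance, so every entropy changes by $O((\log n)/n)$. ∎

Fix a type $Q$ with $\Delta^*(Q)\le\delta$, and let $T$ be given by Lemma 5. We write $x$ for a sequence in $\mathcal T_Q^n$. For $G\subseteq[m]$, let $\mathcal Y_G$ be the set of tuples of sequences $y_G=(y_j)_{j\in G}$ of joint type $T_{\hat X_G}$. Let $\mathcal Y_G(x)$ consist of those for which $(x,y_G)$ has joint type $T_{X\hat X_G}$. Put $\mathcal Y:=\mathcal Y_{[m]}$ and
$$\gamma_G:=\frac{|\mathcal Y_G|}{|\mathcal Y_G(x)|}\le n^{O(1)}2^{nI_T(X;\hat X_G)},\qquad w_G(y):=\gamma_G\,\mathbb 1\{y_G\in\mathcal Y_G(x)\}. \tag{3}$$
Here $\gamma_\emptyset=1$, and $\gamma_G$ does not depend on $x$.

The function $w_G$ is the density of the uniform distribution on $\mathcal Y_G(x)$ with respect to that on $\mathcal Y_G$. By permutation symmetry, both uniform distributions project to their counterparts for smaller sets $G$. Hence, for $Y$ uniform on $\mathcal Y$ and $G\subseteq G'$,
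$$\mathbf E[w_{G'}(Y)\mid Y_G]=w_G(Y),\qquad \mathbf E[w_G(Y)]=1,\qquad\mathbf E[w_G(Y)^2]=\gamma_G. \tag{4}$$

### B. Cipher Design

Since the structure is layered, the distinct sets among $B_1,\dots,B_m$ form a chain $S_1\subsetneq\dots\subsetneq S_h$. Put $G_i:=\{j:B_j\subseteq S_i\}$ for $i\in[h]$, and $S_0=G_0:=\emptyset$. If $j\in G_i$ and $j'\notin G_i$, then $B_j\subsetneq B_{j'}$, and Definition 1 forces $A_j\subseteq A_{j'}$. Consequently,
$$\text{for every }F\subseteq\mathcal A\text{ there is }i\in[h]\text{ with }G_{i-1}\subseteq\mathcal D(F)\subseteq G_i. \tag{5}$$

Let $\mathcal Z_S:=\prod_{a\in S}\mathbb Z_{N_a}$. A *table* $\Pi$ assigns to each $i\in[h]$, $u\in\mathcal Y_{G_{i-1}}$ and $s\in\mathcal Z_{S_i}$ a permutation $\pi_i(u,s)$ of the $n$ coordinates that leaves $u$ unchanged. A permutation acts on all sequences of a tuple at once. For $z\in\mathcal Z_{\mathcal B}$ and $c\in\mathcal Y$, define
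$$\Pi_z(c):=\pi_1\pi_2\cdots\pi_h\,c,\qquad\text{where }\pi_i:=\pi_i(c_{G_{i-1}},z_{S_i}).$$

**Lemma 6.** Let $G_{i-1}\subseteq G\subseteq G_i$ and $y=\Pi_z(c)$. Then $(\Pi,z_{S_i},c_G)$ determines $y_G$, and $(\Pi,z,y_G)$ determines $c_G$. In particular, $\Pi_z$ is a bijection of $\mathcal Y$.

*Proof.* For $l>i$, the permutation $\pi_l$ fixes $c_{G_i}$. Hence $y_G=\pi_1\cdots\pi_ic_G$, which proves the first claim. Conversely, $\pi_1$ is known from $(\Pi,z)$. If $\pi_1,\dots,\pi_l$ are known and $l<i$, then so is $c_{G_l}=(\pi_1\cdots\pi_l)^{-1}y_{G_l}$, and therefore so is $\pi_{l+1}$. Finally, $c_G=(\pi_1\cdots\pi_i)^{-1}y_G$. The case $G=[m]$ gives injectivity. ∎

Let $\mu$ be the following distribution of $\omega=(\Pi,Z,C)$. Each entry of $\Pi$ is uniform on the permutations allowed for it, $Z$ is uniform on $\mathcal Z_{\mathcal B}$, and $C$ is uniform on $\mathcal Y$, all independently. Note that $\mu$ does not depend on $x$. By Lemma 6, $Y:=\Pi_Z(C)$ is uniform on $\mathcal Y$ and independent of $(\Pi,Z)$.

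For an eavesdropper $E$, define
$$G(E):=\mathcal D(E\cup\mathcal B),\qquad O_E:=(\Pi,Z_{E\cap\mathcal B},C_{G(E)}),\qquad\Lambda_E:=\mathbf E_\mu[w_{[m]}(Y)\mid O_E].$$
The variable $O_E$ will contain all that $E$ can learn. The next lemma is the main estimate.

**Lemma 7.** For a constant $\kappa_1$ and all $x$ and $E$,
$$\mathbf E_\mu[\Lambda_E^2]\le\beta_E:=n^{\kappa_1}2^{n(L_E+\delta)}.$$

*Proof.* Write $G=G(E)$. By (5) and Lemma 6, conditioning on $(\Pi,Z,C_G)$ is the same as conditioning on $(\Pi,Z,Y_G)$. By (4),
$$\mathbf E_\mu[w_{[m]}(Y)\mid\Pi,Z,C_G]=w_G(\Pi_Z(C)).$$
Thus $\Lambda_E$ is the average of the right side over $Z_{\mathcal B\setminus E}$. Let $Z'$ agree with $Z$ on $E\cap\mathcal B$ and be drawn afresh elsewhere. Then
$$\mathbf E_\mu[\Lambda_E^2]=\mathbf E\big[w_G(\Pi_Z(C))\,w_G(\Pi_{Z'}(C))\big]. \tag{6}$$

Condition on $(Z,Z',C)=(z,z',c)$. Let $i\in\{0,\dots,h\}$ be the largest index with $z_{S_i}=z'_{S_i}$. The two products of permutations share their first $i$ factors, and their remaining factors are distinct entries of the table. Hence
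$$\Pi_z(c)=\sigma\rho c,\qquad\Pi_{z'}(c)=\sigma\rho'c,$$
where $\sigma=\pi_1\cdots\pi_i$, and $\sigma,\rho,\rho'$ are independent.

If $i<h$, the first factor of $\rho$ is uniform on the stabilizer of $c_{G_i}$, and its later factors lie in that group. So $\rho$ is uniform on the stabilizer, and so is $\rho'$. The stabilizer acts transitively on $\{y\in\mathcal Y:y_{G_i}=c_{G_i}\}$. Therefore, given $\sigma$, the tuples $\Pi_z(c)$ and $\Pi_{z'}(c)$ are independent and uniform on $\{y\in\mathcal Y:y_{G_i}=\sigma c_{G_i}\}$. This also holds for $i=h$, when that set is a single point.

Furthermore, $\sigma c_{G_i}$ is uniform on $\mathcal Y_{G_i}$. This is trivial for $i=0$, and otherwise holds because $\pi_1$ is a uniform permutation. By (5), one of $G$ and $G_i$ contains the other. So, by (4), the conditional value of (6) is
$$\mathbf E\Big[\big(\mathbf E[w_G(Y)\mid Y_{G_i}]\big)^2\Big]=\mathbf E[w_{G\cap G_i}(Y)^2]=\gamma_{G\cap G_i}.$$

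Since $\Pr\{Z_{S_i}=Z'_{S_i}\}\le2^{-nR(S_i\setminus E)}$, we obtain
$$\mathbf E_\mu[\Lambda_E^2]\le1+\sum_{i=1}^h2^{-nR(S_i\setminus E)}\gamma_{G\cap G_i}.$$
If $j\in G\cap G_i$, then $A_j\subseteq E\cup\mathcal B$ and $B_j\subseteq S_i$, so $j\in\mathcal D(E\cup S_i)$. Thus
$$I_T(X;\hat X_{G\cap G_i})\le L_E+R(S_i\setminus E)+\Delta(T).$$
The claim follows from (3) and Lemma 5. ∎

### C. Codebook Design

Maximal leakage requires a pointwise bound, so we remove the outcomes on which some $\Lambda_E$ is large. Put $\theta_E:=2^{|\mathcal A|+1}\beta_E$ and
$$g_x(\omega):=w_{[m]}(Y)\prod_{E\subseteq\mathcal A}\mathbb 1\{\Lambda_E\le\theta_E\}.$$
By Lemma 7,
$$\mathbf E_\mu[w_{[m]}(Y)\mathbb 1\{\Lambda_E>\theta_E\}]=\mathbf E_\mu[\Lambda_E\mathbb 1\{\Lambda_E>\theta_E\}]\le\beta_E/\theta_E=2^{-|\mathcal A|-1}.$$
A union bound gives the first inequality below. The second holds because $\Lambda_E$ is a function of $O_E$:
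$$\mathbf E_\mu[g_x]\ge\tfrac12,\qquad\mathbf E_\mu[g_x\mid O_E]\le\Lambda_E\mathbb 1\{\Lambda_E\le\theta_E\}\le\theta_E. \tag{7}$$

We would like to draw $\omega$ with probability proportional to $g_x(\omega)\mu(\omega)$. However, the encoder cannot freely choose $O_{\mathcal K}=(\Pi,Z_{\mathcal K},C_{G^*})$, where $G^*:=\mathcal D(\mathcal B)$ is the set of decoders with no unconstrained message. We therefore prepare a short list of candidates for this part.

Let $s_x(o):=\mathbf E_\mu[g_x\mid O_{\mathcal K}=o]$. By (7), $s_x\le\theta_{\mathcal K}$ and $\mathbf E_\mu[s_x(O_{\mathcal K})]\ge1/2$. Hence
$$\mu\{s_x(O_{\mathcal K})\ge1/4\}\ge\frac1{4\theta_{\mathcal K}}.$$
Draw
$$\tau:=\big\lceil4\theta_{\mathcal K}\ln(2|\mathcal X|^n|\mathcal Z_{\mathcal K}|)\big\rceil\le n^{O(1)}2^{n\delta}$$
independent copies $(\Pi^{(t)},k^{(t)},c^{(t)})$, $t\in[\tau]$, of $O_{\mathcal K}$. The bound on $\tau$ uses $L_{\mathcal K}=0$.

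For each key value $k\in\mathcal Z_{\mathcal K}$, the shifted triples $o_{t,k}:=(\Pi^{(t)},k^{(t)}+k,c^{(t)})$ are again independent copies of $O_{\mathcal K}$. The probability that some pair $(x,k)$ has $s_x(o_{t,k})<1/4$ for all $t$ is at most
$$|\mathcal X|^n|\mathcal Z_{\mathcal K}|\,e^{-\tau/(4\theta_{\mathcal K})}\le1/2 .$$
Fix a list for which no such pair exists. These lists, one for each type $Q$ with $\Delta^*(Q)\le\delta$, form the codebook, which is known to everyone.

### D. Coding Scheme and Reliability Analysis

If $\Delta^*(Q_{x^n})>\delta$, all messages equal a fixed symbol. Otherwise, given $x\in\mathcal T_Q^n$ and $V_{\mathcal K}=k$, the encoder finds the first $t$ with $s_x(o_{t,k})\ge1/4$. It draws $\omega=(\Pi,Z,C)$ with probability
$$\frac{g_x(\omega)\,\mu(\omega\mid O_{\mathcal K}=o_{t,k})}{s_x(o_{t,k})}. \tag{8}$$
In particular, $\Pi=\Pi^{(t)}$, $Z_{\mathcal K}=k^{(t)}+k$ and $C_{G^*}=c^{(t)}$. The messages are formed as follows.

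- Every message carries the header $(Q,t)$.
- Each rate-limited message $a$ also carries $Z_a$.
- For each $j\notin G^*$, regard $\hat{\mathcal X}_j^n$ as an abelian group. Using fresh randomness, split $C_j$ into shares that are uniform subject to summing to $C_j$. Place one share in each message of $A_j\cap\mathcal U$.

The header takes $n^{O(1)}2^{n\delta}$ values, so the message sizes are as stated.

Consider a decoder $j\in G_i\setminus G_{i-1}$. It holds a message, so it knows $(Q,t)$ and hence $\Pi$. It knows $Z_{S_i}$ because $B_j=S_i$. For each $j'\in G_{i-1}\cup\{j\}$ we have $A_{j'}\subseteq A_j$, so the decoder obtains $C_{j'}$ from $c^{(t)}$ or from the shares. By Lemma 6, it can compute and output $Y_j$. Since $g_x(\omega)>0$, the tuple $(x,Y)$ has joint type $T$. All distortion levels are therefore met.

### E. Maximal Leakage Analysis

Fix $Q$ and $E$. Let $\mu_t$ be $\mu$ conditioned on $\Pi=\Pi^{(t)}$ and $C_{G^*}=c^{(t)}$. It is the average over $k$ of the distributions $\mu(\cdot\mid O_{\mathcal K}=o_{t,k})$. Averaging (8) over the uniform key gives
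$$\Pr\{t,\omega\mid x\}\le4g_x(\omega)\mu_t(\omega).$$
Since $G^*\subseteq G(E)$, the event that defines $\mu_t$ is determined by $O_E$. Summing over all $\omega$ with $O_E=o$ and using (7), we get
$$\Pr\{t,O_E=o\mid x\}\le4\theta_E\,\mu_t(O_E=o).$$
The right side does not depend on $x$. Hence
$$\sum_{t,o}\max_{x\in\mathcal T_Q^n}\Pr\{t,O_E=o\mid x\}\le4\tau\theta_E. \tag{9}$$

The observation $V_E$ can be generated from $(Q,t,O_E)$ without knowing $x$. Its keys are $Z_a-k^{(t)}_a$, and its indices $Z_a$ are part of $O_E$. For $j\in G(E)\setminus G^*$, the shares can be generated from $C_j$. For $j\notin G(E)$, at least one share is missing, so the observed shares are uniform and independent of everything else.

Now apply data processing and sum (9) over the types. The sequences with $\Delta^*>\delta$ all give the same distribution of $V_E$, and contribute at most 1. Thus
$$2^{\mathrm L(X^n\to V_E)}\le1+(n+1)^{|\mathcal X|}\,4\tau\theta_E\le n^{O(1)}2^{n(L_E+2\delta)}.$$
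This proves Claim ii) of Theorem 2. ∎

## V. Converse Proof of Theorem 2

Fix $E$ and $S\subseteq\mathcal B\setminus E$, and put $G=\mathcal D(E\cup S)$. Since $P(v_E,v_S|x^n)\le P(v_E|x^n)$,
$$\mathrm L(X^n\to V_{E\cup S})\le\mathrm L(X^n\to V_E)+\sum_{a\in S}\log|\mathcal V_a|\le n(L_E+R(S))+(|\mathcal B|+1)(\lambda+1).$$

Let $T$ be a joint type with $T_X=Q$. Each value of $V_{E\cup S}$ determines $\hat X_G^n$. At most $2^{nH_T(X|\hat X_G)}$ source sequences have joint type $T_{X\hat X_G}$ with this output. Therefore
$$\begin{aligned}
\Pr\{(X^n,\hat X^n_{[m]})\text{ has type }T\mid X^n\in\mathcal T_Q^n\}
&\le\frac{2^{nH_T(X|\hat X_G)}}{|\mathcal T_Q^n|}\sum_v\max_{x^n}P_{V_{E\cup S}|X^n}(v|x^n)\\
&\le(n+1)^{|\mathcal X|}\,2^{(|\mathcal B|+1)(\lambda+1)}\,2^{-n(I_T(X;\hat X_G)-L_E-R(S))}.
\end{aligned}$$

Choose $(E,S)$ to attain $\Delta(T)$. If all distortion levels are met, the joint type is feasible for $Q$, so $\Delta(T)\ge\Delta^*(Q)$. Summing over the polynomially many feasible joint types proves Claim i) of Theorem 2. ∎

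## VI. Proof of Theorem 1

### A. Proof of Claims i) and ii)

Let $L\in\mathcal L(\alpha|P)$, and suppose that $D(Q\|P)<\alpha$ and $\Delta^*(Q)>0$. Take types $Q_n\to Q$. By Lemma 5 and Theorem 2 i) with $\lambda=o(n)$, the conditional probability of success on $\mathcal T_{Q_n}^n$ tends to zero. For large $n$, this gives the contradiction
$$\mathrm P_{\rm e}^n\ge\tfrac12(n+1)^{-|\mathcal X|}2^{-nD(Q_n\|P)}>2^{-n\alpha}.$$
So $\Delta^*$ vanishes on $\{Q:D(Q\|P)<\alpha\}$. By convexity, the closure of this set is $\{Q:D(Q\|P)\le\alpha\}$, and $\Delta^*$ vanishes there by continuity.

Next let $L\in\mathcal L_{\exp}(P)$, and let $J$ be uniform on $[n]$ and independent of everything else. For $G=\mathcal D(E\cup S)$, memorylessness gives
$$nI(X_J;\hat X_{G,J})\le I(X^n;V_{E\cup S})\le I(X^n;V_E)+\sum_{a\in S}\log|\mathcal V_a|\le n(L_E+R(S))+o(n).$$
Any limit point of the distributions of $(X_J,\hat X_{[m],J})$ is feasible for $P$ and satisfies (1). This proves Claim i).

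For Claim ii) under JEP, let $L$ lie in the intersection in (2). Apply Theorem 2 ii) with
$$\delta_n:=\max\Big\{\Delta^*(Q):D(Q\|P)\le\alpha+\tfrac{|\mathcal X|\log(n+1)}n\Big\}.$$
By continuity and compactness, $\delta_n\to0$. The types that are not served have total probability at most $2^{-n\alpha}$.

Under expected distortion, take the maximum over $D(Q\|P)\le n^{-1/2}$ instead. Then $\delta_n\to0$ and $\mathrm P_{\rm e}^n\to0$. This suffices because the distortion measures are bounded.

### B. Proof of Claim iii)

Relabel the decoders so that $B_1\ne B_2$ and neither of $A_1,A_2$ contains the other. Give all other decoders a one-letter alphabet and zero distortion. The source will be uniform, $d_1$ and $d_2$ will take values in $\{0,1\}$, and $D_1=D_2=0$.

Unless specified otherwise, keys have rate zero and are thus constant, rate-limited messages have rate $\log|\mathcal X|$, and $L_E=\log|\mathcal X|$ for $E\ne\mathcal K$. So (1) needs checking only when $E$ is $\mathcal K$ or a specified eavesdropper, and $S$ contains no message of rate $\log|\mathcal X|$.

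In each case we exhibit an $L$ that lies in $\mathcal L^{\rm cut}(Q)$ for every $Q$. We then rule it out under expected distortion, using only mutual information constraints on eavesdroppers without keys. This suffices, since the JEP constraint implies the expected distortion constraint.

Under expected distortion, the expected number of positions at which a decoder errs is $o(n)$. These positions and the source symbols at them have entropy $o(n)$. When bounding conditional entropies from above, we may therefore treat all outputs as correct at a cost of $o(n)$.

#### 1) Some key is held by exactly one of the two decoders

By symmetry, let this key be $b\in A_2\setminus A_1$. Choose $a\in A_1\setminus A_2$, taking a message if possible. Let $X=(X',X'')$ range over the six ordered pairs of distinct elements of $\{0,1,2\}$. Decoder 1 must reproduce $X'$ and decoder 2 must reproduce $X''$. Set $R_b=1$, and also $R_a=1$ if $a$ is a key. Define
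$$E_0:=A_2\setminus\mathcal K,\qquad E_1:=(A_1\cup A_2)\setminus\mathcal K.$$
Put $L_{E_0}=\log\frac32$. If $a$ is a message, put $L_{E_1}=\log3$. If $a$ is a key, then $E_1=E_0$.

For any $Q$, one exact reproduction carries at most $\log3$ bits, and the two together carry at most $\log6$ bits. Starting from $E_0$, decoder 1 needs $a\in S$. Starting from $E_0$ or $E_1$, decoder 2 needs $b\in S$. Since $\log3=\log\frac32+1$ and $\log6=\log3+1$, all inequalities (1) hold.

Suppose that $L$ is achievable. Write $V=V_{E_0}$ and $\tilde V=V_{E_1\cup\{a\}}$. Whether $a$ is a key or a message, $I(X^n;\tilde V)\le n\log3+o(n)$. Moreover, $\tilde V$ contains $V$ and determines the output of decoder 1. Hence
$$I(X^n;V\mid X'^n)\le I(X^n;\tilde V)-I(X'^n;\tilde V)\le o(n). \tag{10}$$
The pair $(V,V_b)$ determines the output of decoder 2, so $I(X''^n;V)\ge n\log\frac32-o(n)$. Together with the constraint on $E_0$, this gives
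$$I(X^n;V\mid X''^n)=o(n),\qquad I(X^n;V)=n\log\tfrac32+o(n). \tag{11}$$

Let $U:=(V,X^{J-1},J)$. Memorylessness gives $I(X^n;V)=nI(X_J;U)$ and
$$I(X^n;V\mid X'^n)=\sum_{i=1}^nI(X_i;V,X^{i-1},X'_{i+1},\dots,X'_n\mid X'_i)\ge nI(X_J;U\mid X'_J),$$
and likewise for $X''$. Let $p$ be the random posterior distribution of $X_J$ given $U$. By (10) and (11), $\mathbf E[f(p)]\to0$, where
$$f(p):=2-H_p(X|X')-H_p(X|X'').$$

The function $f$ is continuous and nonnegative. It vanishes only if $p$ gives equal mass to any two pairs that agree in a coordinate. This relation links the six pairs in a single cycle, so $f$ vanishes only at the uniform distribution. Thus $p$ tends to the uniform distribution in probability, and $I(X_J;U)\to0$. This contradicts (11).

#### 2) The two decoders hold the same keys

By symmetry, there is a rate-limited message $b\in A_2\setminus A_1$. There is also a message $a\in A_1\setminus A_2$.

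Let $X=(X',X'')$, where $X'\in\{0,1,2\}$ and $X''$ is a $3\times3$ array with an empty diagonal and two bits in each of the other six cells. Thus $H(X)=\log3+12$.

- Decoder 1 must output an index $u\ne X'$ together with row $u$ of $X''$.
- Decoder 2 must output an index $v\ne X'$ together with column $v$ of $X''$.

Define
$$E_0:=A_2\setminus(\mathcal K\cup\{b\}),\qquad E_1:=E_0\cup(A_1\setminus\mathcal K),\qquad E_2:=E_1\cup\{b\},$$
and set
$$R_b=\log24,\qquad L_{E_0}=0,\qquad L_{E_1}=\log24,\qquad L_{E_2}=\log192 .$$

To verify (1), let $(u,v)$ be a uniformly random ordering of the two indices other than $X'$. Each output takes at most $3\cdot2^4$ values. Row $u$ and column $v$ share a cell, so the pair of outputs takes at most $6\cdot2^6$ values. Given $X$, each output and the pair have entropy one bit. For every $Q$, it follows that
$$I(X;\hat X_j)\le\log24\quad(j=1,2),\qquad I(X;\hat X_1,\hat X_2)\le\log192\le2\log24 .$$
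Starting from $\mathcal K$ or $E_0$, decoder 1 lacks the message $a$. Starting from $\mathcal K$, $E_0$ or $E_1$, decoder 2 needs $b\in S$. So all inequalities (1) hold.

Suppose that $L$ is achievable. The output of decoder 1 is a function of $V_{E_1}$, and that of decoder 2 is a function of $(V_{E_0},V_b)$. Each output reveals four of the twelve bits of every array. Hence both $I(X''^n;V_{E_1})$ and $I(X''^n;V_{E_0},V_b)$ are at least $4n-o(n)$. Since $I(X^n;V_{E_0})=o(n)$ and $\log24-4=\log\frac32$,
$$\begin{aligned}
I(X'^n;V_{E_1}\mid X''^n)&=I(X^n;V_{E_1})-I(X''^n;V_{E_1})\le n\log\tfrac32+o(n),\\
H(V_b\mid V_{E_0},X''^n)&\le H(V_b)-I(X''^n;V_b\mid V_{E_0})\le n\log\tfrac32+o(n).
\end{aligned}$$
As $E_0\subseteq E_1$, adding these bounds gives $I(X'^n;V_{E_2}\mid X''^n)\le n\log\frac94+o(n)$. Therefore
$$H(X'^n\mid V_{E_2})\ge n\log3-n\log\tfrac94-o(n)=n\log\tfrac43-o(n). \tag{12}$$

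Let $\eta$ be the expected fraction of positions with $u=v$. At a position with $u\ne v$, the two outputs determine $X'$ and three cells, which leaves six unknown bits. At a position with $u=v$, they leave two possibilities for $X'$ and determine four cells, which leaves five unknown bits. Thus
$$H(X'^n\mid V_{E_2})\le n\eta+o(n),\qquad H(X^n\mid V_{E_2})\le n(6-\eta)+o(n).$$
The first bound and (12) give $\eta\ge\log\frac43-o(1)$. The second then gives
$$I(X^n;V_{E_2})\ge n\big(\log3+6+\log\tfrac43\big)-o(n)=8n-o(n).$$
This contradicts $L_{E_2}=\log192<8$, and completes the proof of Theorem 1. ∎

## VII. Conclusion

For a DMS and a stochastic encoder that knows all keys, the cut-set bound on maximal leakage is tight for all sources and rates exactly when the decoders are layered. Successive refinement is therefore the only way in which decoders can differ in their limited resources without a penalty for some source. In layered systems, one nested permutation cipher meets the bound for all eavesdroppers at once.

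Three questions remain. First, we have not determined the regions of structures that are not layered; these include the rate region of multiple descriptions. Second, we have not minimized the rates of the unconstrained messages or the private randomness of the encoder. Third, our tables are exponentially large, and an efficient construction would be of interest.
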